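# On the optimal rates for treatment effects in cumulative incidence regression with smooth or misspecified nuisance hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the Fine–Gray model, or a version of it with another link function, is correct and that censoring depends on covariates. We study how accurately its coefficients and the average treatment effect can be estimated.

Let the hazards of event-free survival and of censoring have Hölder smoothness $\alpha_S$ and $\alpha_G$ in $d$ covariates with a smooth density, and put $\rho=(\alpha_S+\alpha_G)/d$. Both parameters are root-$n$ estimable exactly when $\rho\ge1/2$. Below this threshold, the minimax rate for the coefficients is $n^{-(2+4\rho)/(5+6\rho)}$. For equal smoothness, the average treatment effect has the slower rate $n^{-2\rho/(1+2\rho)}$.

If one has instead two working models whose errors have product $\varepsilon$, the minimax rates are $n^{-1/2}+\varepsilon^{1/5}n^{-2/5}$ for the coefficients and $n^{-1/2}+\varepsilon$ for the average treatment effect. A single estimator of the coefficients is root-$n$ consistent when either working model is right and stays consistent when both are wrong. We also show that the robustness conditions of Ozenne, Scheike, Stærk and Gerds are necessary.

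## 1 Introduction

With competing risks, treatments are often compared through a regression model for the cumulative incidence $F_1$ of the event of interest (Fine and Gray, 1999; Scheike et al., 2008). The analyst reports the treatment coefficient, or standardizes the fitted risks to obtain an average treatment effect (ATE).

Ozenne et al. (2020) constructed an estimator of the ATE from working models for $F_1$, the event-free survival function $S$, the censoring survival function $G$ and the propensity score $\pi$. Their Theorem 1 gives consistency if one of the pairs $(G,F_1)$, $(G,\pi)$ or $(F_1,S)$ is correct. A correct model for $F_1$ alone is not on this list, although the ATE involves neither $S$ nor $G$. They note that their method would need an additional model for $S$ if $F_1$ were fitted by Fine–Gray regression.

This article shows that every estimator needs information on $S$ or $G$ to reach the parametric rate, and determines how much. The answer differs between the ATE and the regression coefficients. The coefficients can be learned from the start of follow-up, where errors in $S$ and $G$ have had little time to interact. Combining a shrinking time window with a higher-order bias correction gives their exact minimax rate, without logarithmic factors, for all $\alpha_S,\alpha_G>0$. No smoothness of the hazards in time is assumed.

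Existing methods for direct regression estimate censoring weights (He et al., 2016; Bellach et al., 2019) or model every cause (Mao and Lin, 2017). The closest work is Scheike et al. (2023), who derived the efficient estimator and an augmented estimator for the Fine–Gray model. Our results determine when the root-$n$ rate of that theory is attainable. The impossibility arguments build on Robins and Ritov (1997), and the exponent $2\rho/(1+2\rho)$ is the one found by Robins et al. (2008, 2009) for a mean with missing outcomes.

For working models we use the formulation of Balakrishnan et al. (2023). In it, the product of the errors is optimal for the nonparametric ATE (Jin and Syrgkanis, 2025); see Gu et al. (2026) for improvements in the partial linear model. The idea of using short durations comes from the literature on mixed proportional hazards (Honoré, 1990; Ishwaran, 1996; Horowitz, 1999).

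Section 2 defines the models and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. Full proofs are in the appendix.

## 2 Competing risk setting

### 2.1 Notation and parameters of interest

Let $Z=(A,W)$ consist of a treatment $A\in\{0,1\}$ and covariates $W\in[0,1]^d$, where $d\ge1$, and put $X=(1,Z^\top)^\top$. The event time is $T$, its cause is $\Delta\in\{1,2\}$, and the censoring time is $C$. Write $\tilde T=T\wedge C$ and $\tilde\Delta=\Delta1\{T\le C\}$.

We choose the unit of time so that follow-up ends at $\tau=1$. An observation $O$ consists of $Z$ and the processes $N_j(t)=1\{\tilde T\le t,\tilde\Delta=j\}$, for $j=0,1,2$ and $t\le1$. There are $n$ independent observations, with empirical measure $P_n$. Define
$$F_1(t|z)=P(T\le t,\Delta=1|z),\qquad S(t|z)=P(T>t|z),\qquad G(t|z)=P(C>t|z),$$
and $\pi(w)=P(A=1|w)$. Under consistency, positivity and no unmeasured confounding, the ATE is
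$$\Psi=E\{F_1(1|1,W)-F_1(1|0,W)\}.$$
The second parameter of interest is the vector $\beta=(\beta_A,\beta_W)$ in
$$F_1(t|z)=F_\theta(t|z)=g\{\Gamma(t)e^{\beta^\top z}\},\qquad \Gamma(t)=\int_0^t\gamma(u)\,du,\qquad\theta=(\beta,\Gamma).\tag{1}$$
The link $g$ is known and infinitely differentiable on $[0,\infty)$, with $g(0)=0$ and $g'>0$. The Fine–Gray model has $g(x)=1-e^{-x}$. The logistic and logarithmic links are also covered. We write $f_1=\partial_tF_1$.

### 2.2 Modeling

For a constant $K$, let $\mathcal P$ be the set of laws with the following properties.

* **(M1)** $C$ is independent of $(T,\Delta)$ given $Z$, and $S,G$ have hazard rates $\lambda_S,\lambda_G\le K$ on $[0,1]$.
* **(M2)** $Z$ has a density $p(a,w)$ with values in $[1/K,K]$.
* **(M3)** Equation (1) holds with $\theta\in\Theta=\{|\beta|_\infty\le K,\ 1/K\le\gamma\le K\}$.

We consider two kinds of information about the nuisance parameters.

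*Smoothness.* For $\alpha_S,\alpha_G>0$, put $\alpha=\max(\alpha_S,\alpha_G)$. The class $\mathcal H\subset\mathcal P$ requires, for all $t$ and $a$,
$$\|\lambda_S(t|a,\cdot)\|_{C^{\alpha_S}}\le K,\qquad\|\lambda_G(t|a,\cdot)\|_{C^{\alpha_G}}\le K,\qquad\|p(a,\cdot)\|_{C^{\alpha}}\le K.$$
Here $C^s$ is the Hölder space based on derivatives up to order $\lceil s\rceil-1$. From now on,
$$\rho=\min\{(\alpha_S+\alpha_G)/d,\ 1/2\}.$$

*Working models.* Let $S^*,G^*$ be given survival functions with hazards $\lambda_S^*,\lambda_G^*\le K$. For $\varepsilon_S,\varepsilon_G\in[0,K]$, the class $\mathcal W\subset\mathcal P$ requires
$$\sup_t\|\lambda_S(t|Z)-\lambda_S^*(t|Z)\|_{L^2(P)}\le\varepsilon_S,\qquad\sup_t\|\lambda_G(t|Z)-\lambda_G^*(t|Z)\|_{L^2(P)}\le\varepsilon_G.$$
Put $\varepsilon=\varepsilon_S\varepsilon_G$. The errors may depend on $n$, and $\varepsilon_S=\varepsilon_G=K$ gives $\mathcal W=\mathcal P$.

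A law is *interior* if it satisfies the bounds in (M1)–(M3) with a positive margin, and both $\lambda_G$ and the competing hazard $\lambda_S-f_1/S$ are bounded away from zero. In $\mathcal H$ we also require a margin in the Hölder bounds. A law is *nondegenerate* if $\partial\Psi/\partial\Gamma(1)\ne0$.

For example, take $p=1/2$, $\lambda_S=\lambda_G=1$, $\beta_W=0$, $\beta_A\in\{0,\log2\}$ and a small constant $\gamma$. We assume that $K$ is large enough for these two laws to be interior. The second is nondegenerate.

The minimax risk over a class $\mathcal Q$ is
$$\mathcal R_n(\beta,\mathcal Q)=\inf_{\hat\beta}\sup_{P\in\mathcal Q}E_P|\hat\beta-\beta|,$$
and similarly for $\Psi$. Statements hold for all sufficiently large $n$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K,d,g,\alpha_S,\alpha_G$ and, in lower bounds, on a reference interior law. They never depend on $n,\varepsilon_S,\varepsilon_G$.

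## 3 Estimators

### 3.1 An estimating equation on a time window

Let $r=G/G^*$, and for bounded $\kappa$ put
$$\Phi_u(\kappa)=E\{\kappa(Z)r(u|Z)\},\qquad\kappa_{x,\beta}(Z)=Xe^{\beta^\top Z}g'(xe^{\beta^\top Z}).$$
Given an estimator $\hat\Phi_u$ of $\Phi_u$, define
$$U_n(t;\theta)=P_n\Big\{X\int_0^t\frac{dN_1(u)}{G^*(u|Z)}\Big\}-\int_0^t\gamma(u)\,\hat\Phi_u(\kappa_{\Gamma(u),\beta})\,du.\tag{2}$$
With $\Phi_u$ in place of $\hat\Phi_u$, this process has mean zero at the true $\theta$.

For $h\in(0,1]$, let $\hat\theta_h=(\hat\beta_h,\hat\Gamma_h)$ minimize $\sup_{t\le h}|U_n(t;\theta)|$ over $\Theta$, up to $1/n$. A measurable choice is obtained from a countable subset that is dense when $\gamma$ carries the $L^1$ norm. The ATE is estimated with the full window:
$$\hat\Psi=P_n\{F_{\hat\theta_1}(1|1,W)-F_{\hat\theta_1}(1|0,W)\}.$$

### 3.2 Working models

In $\mathcal W$ we take $\hat\Phi_u(\kappa)=P_n\{\kappa(Z)V(u)\}$, where
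$$V(u)=1-\int_0^u\frac{dN_0(t)-1\{\tilde T\ge t\}\lambda_G^*(t|Z)\,dt}{S^*(t|Z)G^*(t|Z)}.$$
This is a differential form of the censoring augmentation of Robins and Rotnitzky (1992) and Ozenne et al. (2020). Since $dr=-r(\lambda_G-\lambda_G^*)\,dt$,
$$E\{V(u)|Z\}=1+\int_0^u\frac S{S^*}\,dr=r(u|Z)+b(u|Z),\qquad b(u|Z)=\int_0^u\Big(\frac S{S^*}-1\Big)dr.\tag{3}$$
We have $\|S(t|Z)-S^*(t|Z)\|_{L^2(P)}\le\varepsilon_St$, so the Cauchy–Schwarz inequality gives
$$E|b(u|Z)|\lesssim\varepsilon u^2.\tag{4}$$

When $\varepsilon$ is unknown, we select the window by the method of Goldenshluger and Lepski (2011). For integers $0\le j\le\frac12\log_2n$ and a large constant $L$, set
$$h_j=2^{-j},\qquad s_j=\sqrt{\frac{j+1}{nh_j}},\qquad\hat B_j=\max_{l\ge j}\big(|\hat\beta_{h_j}-\hat\beta_{h_l}|-2Ls_l\big)_+.$$
The estimator $\hat\beta_{\rm ad}$ uses the index $\hat\jmath$ that minimizes $\hat B_j+2Ls_j$.

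### 3.3 Smooth hazards

In $\mathcal H$ we take $G^*=1$ and use the higher-order estimators constructed in Appendix B.

**Proposition 1.** *In each of the following cases there are estimators $\hat\Phi_u$, $u\le h$, given by finite signed measures, such that*
$$E\{\hat\Phi_u(\kappa)-\Phi_u(\kappa)\}^2\lesssim e_n^2\|\kappa\|_\infty^2$$
*uniformly over $\mathcal H$, $u\le h$ and bounded $\kappa$:*

1. $h=h_n:=n^{-(1-2\rho)/(5+6\rho)}$ *and* $e_n=(nh_n)^{-1/2}$;
2. $\alpha_S=\alpha_G$, $h=1$ *and* $e_n=n^{-2\rho/(1+2\rho)}$.

## 4 Asymptotic properties

### 4.1 Rates under smoothness

**Theorem 1.** *For all $d\ge1$ and $\alpha_S,\alpha_G>0$,*
$$\mathcal R_n(\beta,\mathcal H)\asymp r_n:=n^{-\frac{2+4\rho}{5+6\rho}},\qquad\qquad\mathcal R_n(\Psi,\mathcal H)\gtrsim n^{-\frac{2\rho}{1+2\rho}}.$$
*The bound for $\Psi$ is attained if $\rho=1/2$ or $\alpha_S=\alpha_G$. In particular, each parameter is root-$n$ estimable if and only if $\alpha_S+\alpha_G\ge d/2$. The lower bounds hold even when the propensity score and the covariate distribution are known.*

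Proof: The upper bounds combine Proposition 1 with a stability inequality for (2); see Appendices A and B. For the lower bounds, $S$ and $G$ oscillate together in $w$. Their covariance conceals a change of $\beta$ after a short initial period, and it conceals a change of $\Gamma$ throughout follow-up. The construction is in Appendix C.

For example, with Lipschitz hazards and six continuous covariates, the rates are $n^{-10/21}$ for $\beta$ and $n^{-2/5}$ for $\Psi$. With twenty covariates they are $n^{-3/7}$ and $n^{-1/6}$.

The next result shows that a treatment effect can be detected at the faster of the two rates. It also shows that the obstruction occurs at fixed laws.

**Corollary 1.**

1. *In $\mathcal H$, the hypothesis $\Psi=0$ can be tested against $|\Psi|\ge Mr_n$ with arbitrarily small error probabilities if $M$ is large. If $M$ is small, the two maximal error probabilities of any test sum to at least $1/2$.*
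2. *Let $0<t_n=o(r_n)$. For every sequence of estimators there is a fixed $P\in\mathcal H$ such that $P(|\hat\beta_n-\beta|>t_n)>1/4$ for infinitely many $n$.*

### 4.2 Rates under misspecification

**Theorem 2.** *Suppose that $S^*,G^*$ are the survival functions of an interior, nondegenerate law $P^\circ$. This assumption is needed only for the lower bounds.*

1. *The minimax risks are*
$$\mathcal R_n(\beta,\mathcal W)\asymp n^{-1/2}+\varepsilon^{1/5}n^{-2/5},\qquad\mathcal R_n(\Psi,\mathcal W)\asymp n^{-1/2}+\varepsilon.$$
2. *The estimator $\hat\beta_{\rm ad}$, which does not use $\varepsilon_S$ or $\varepsilon_G$, satisfies*
$$\sup_{\mathcal W}E|\hat\beta_{\rm ad}-\beta|\lesssim n^{-1/2}+\varepsilon^{1/5}\Big\{\frac{\log(e+n\varepsilon^2)}n\Big\}^{2/5}.\tag{5}$$
3. *The logarithm is necessary. Any estimator with risk at most $Mn^{-1/2}$ at $P^\circ$ has maximal risk over $\mathcal W$ at least $c_M>0$ times the right side of (5).*

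Proof: By (4), the error of $\hat\beta_h$ is of order at most $\varepsilon h^2+(nh)^{-1/2}$. For $\beta$ the window can be optimized, whereas $\Psi$ requires $h=1$. Appendix A gives the details, and Appendix C the matching lower bounds.

**Remark 1:** Working models fitted on an independent sample are handled by conditioning. Suppose that their cumulative hazards, smoothed if necessary to be $K$-Lipschitz, lie within $\eta_n$ of those of $S^*,G^*$ uniformly. Integration by parts in (3) adds $O(\eta_n)$ to (4), and hence to the upper bounds. Root-$n$ estimation of the working models therefore leaves the rates unchanged.

Finally, consider the four components $\pi,G,S,F_1$. Call $\pi$, $G$ or $S$ *specified* if it is known to equal its value under an interior, nondegenerate law $P^\circ$. Call $F_1$ specified if (M3) holds. Unspecified components are restricted only by (M1) and (M2).

**Corollary 2.** *A uniformly consistent estimator of $\Psi$ exists if and only if the specified components include $\{G,F_1\}$, $\{G,\pi\}$ or $\{F_1,S\}$.*

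Thus no further combination of these four components can be added to Theorem 1 of Ozenne et al. (2020) while retaining uniform consistency. Both corollaries are proved in Appendix D.

## 5 Discussion

The coefficients of a cause-specific Cox model are root-$n$ estimable without modeling the other hazards (Andersen and Gill, 1982). Theorem 1 shows that no link in (1) has this property, even in a randomized trial. Theorem 2 shows that the doubly robust product rate is optimal for the ATE but can be improved by a power of $n$ for the coefficients.

The improvement requires (1) to hold from the start of follow-up, with bounded hazards and a baseline rate bounded away from zero. If effects vary over time, a short window targets early effects. The estimators were designed to attain the rates, and their finite-sample behavior has not been studied. Those of Proposition 1 use the smoothness indices.

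Theorem 1 leaves one case open. If $\alpha_S\ne\alpha_G$ and $\rho<1/2$, it gives the exact rate for $\beta$ and for testing $\Psi=0$, but only a lower bound for estimating $\Psi$.

## Appendix

### A Upper bounds

**Stability.** Let $\theta_0=(\beta_0,\Gamma_0)$ be the true value. With $(x,\beta)$ ranging over the box $[0,K]\times[-K,K]^{d+1}$, put
$$D_h=\sup_{t\le h}\Big|(P_n-P)X\int_0^t\frac{dN_1}{G^*}\Big|+K\int_0^h\sup_{x,\beta}|(\hat\Phi_u-\Phi_u)(\kappa_{x,\beta})|\,du.$$

**Lemma 1.** $h|\hat\beta_h-\beta_0|+|\hat\Gamma_h(h)-\Gamma_0(h)|\lesssim D_h+1/n$.

*Proof.* Let $m(t;\theta)=E\{X\int_0^tr\,d(F_{\theta_0}-F_\theta)\}$. Since $E(dN_1/G^*|Z)=r\,dF_{\theta_0}$, we have $|U_n-m|\le D_h$ on $[0,h]\times\Theta$. Also $m(\cdot;\theta_0)=0$. Hence
$$\sup_{t\le h}|m(t;\hat\theta_h)|\le2D_h+1/n.$$

For $\theta\in\Theta$, set $y(t)=t\,(\log\{\Gamma_0(t)/\Gamma(t)\},\ \beta_0-\beta)$. The mean value theorem for $x\mapsto g(e^x)$, together with $\Gamma(t),\Gamma_0(t)\asymp t$, gives
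$$(F_{\theta_0}-F_\theta)(t|Z)=\chi(t,Z)\,X^\top y(t)$$
with $\chi\asymp1$. Integration by parts yields
$$m(t;\theta)=E(r\chi XX^\top)(t)\,y(t)-\int_0^tE\{(\partial_ur)\chi XX^\top\}(u)\,y(u)\,du.$$
By (M2), the eigenvalues of the first matrix are bounded below. The second matrix is bounded. Gronwall's inequality gives $|y(h)|\lesssim\sup_{t\le h}|m(t;\theta)|$, and the lemma follows. ∎

**Stochastic error.** On the box, Sobolev's inequality bounds the squared supremum of a function by a constant times the sum of the squared $L^2$ norms of its derivatives up to order $d+2$. These derivatives of $\kappa_{x,\beta}$ are bounded. So, for a random finite signed measure $\Xi$,
$$E\,\Xi(\kappa)^2\le s^2\|\kappa\|_\infty^2\ \text{ for all }\kappa\quad\Longrightarrow\quad E\sup_{x,\beta}|\Xi(\kappa_{x,\beta})|\lesssim s.\tag{6}$$

Compensating $N_1$ splits the process in the first term of $D_h$ into a martingale and
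$$\int_0^t(P_n-P)\big[X1\{\tilde T\ge u\}f_1/(SG^*)\big]du.$$
The martingale has jumps $O(1/n)$ and predictable variation $O(h/n)$. A martingale $M$ with jumps bounded by $a$ and predictable variation bounded by $v$ satisfies
$$P(\sup|M|\ge y)\le2\exp\{-y^2/(2v+2ay)\}$$
(Shorack and Wellner, 1986, Appendix B).

The supremum of the integral has mean $O(hn^{-1/2})$. It changes by $O(h/n)$ when one observation changes, so McDiarmid's inequality applies. For $x\ge1$, the first term of $D_h$ is therefore
$$O\big(\sqrt{xh/n}+x/n\big)\quad\text{except with probability }O(e^{-x}).\tag{7}$$

**Theorem 1.** By (6), (7) and Proposition 1, $ED_h\lesssim\sqrt{h/n}+he_n$. Lemma 1 gives
$$E|\hat\beta_{h_n}-\beta_0|\lesssim(nh_n)^{-1/2}=r_n.$$
Since $F_\theta(1|z)$ is Lipschitz in $(\beta,\Gamma(1))$, we also have $E|\hat\Psi-\Psi|\lesssim ED_1+n^{-1/2}$. This gives both upper bounds for $\Psi$, because $h_n=1$ when $\rho=1/2$.

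**Theorem 2, part 1.** By (3),
$$(\hat\Phi_u-\Phi_u)(\kappa)=(P_n-P)\{\kappa V(u)\}+E\{\kappa\,b(u|Z)\}.$$
By (6) and McDiarmid's inequality, the contribution of the first term to $D_h$ obeys (7). By (4), the second contributes $O(\varepsilon h^3)$. Thus, for a constant $L_0$ and all $x\ge1$,
$$|\hat\beta_h-\beta_0|\le L_0\varepsilon h^2+Y_h,\qquad P\Big\{Y_h>L_0\Big(\sqrt{\frac x{nh}}+\frac x{nh}\Big)\Big\}\lesssim e^{-x}.\tag{8}$$
Take $h=\min\{1,(n\varepsilon^2)^{-1/5}\}$ for $\beta$. For $\Psi$, use $ED_1\lesssim n^{-1/2}+\varepsilon$.

**Theorem 2, part 2.** On the grid, $nh_j\ge2^j\ge j+1$. Take $L=4L_0$, put $x=2(j+1)+y$ in (8), and integrate over $y\ge0$. This gives
$$E(Y_{h_j}-Ls_j)_+\lesssim e^{-2j}2^{j/2}n^{-1/2}.$$
Hence $Y=\sum_j(Y_{h_j}-Ls_j)_+$ has mean $O(n^{-1/2})$.

With $B_j=L_0\varepsilon h_j^2$, we have $|\hat\beta_{h_j}-\beta_0|\le B_j+Ls_j+Y$ for every $j$. Since $B_j$ decreases and $s_j$ increases, $\hat B_j\le2B_j+2Y$. The definition of $\hat\jmath$ gives
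$$|\hat\beta_{\rm ad}-\hat\beta_{h_j}|\le\hat B_{j\wedge\hat\jmath}+2Ls_{j\vee\hat\jmath}\le2(\hat B_j+2Ls_j).$$
Therefore $|\hat\beta_{\rm ad}-\beta_0|\le5(B_j+Ls_j+Y)$ for every $j$. Choosing
$$h_j\asymp\min\big[1,\ \{\log(e+n\varepsilon^2)/(n\varepsilon^2)\}^{1/5}\big]$$
proves (5). ∎

### B Proof of Proposition 1

We approximate $\Phi_u$ by a polynomial in the law of the data, and estimate that polynomial without bias. Using different resolutions for its factors is an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008).

Decrease the smoothness indices, if necessary, so that $\rho_S=\alpha_S/d$ and $\rho_G=\alpha_G/d$ sum to $\rho$. Treat each arm $a$ separately and omit it from the notation. The target is $\int\kappa(w)p(w)G(u|w)\,dw$. Put
$$R=pSG,\qquad\nu_S=R\lambda_S,\qquad\nu_G=R\lambda_G,\qquad H=p-R=\int_0^t(\nu_S+\nu_G).$$
We call $p,H,\nu_S,\nu_G$ the *observable densities*. They are linear in the law of $O$, and uniformly Hölder in $w$ of order $\min(\alpha_S,\alpha_G)$. In this appendix, $\|\cdot\|$ is the supremum norm on $[0,h]\times[0,1]^d$.

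A *level* $k$ is a power of $2^d$. Let $Q_k(w)$ be the dyadic cube of volume $1/k$ containing $w$. Let $\Pi_k$ be the $L^2(dw)$ projection onto the functions that are polynomials of degree at most $\lceil\alpha\rceil$ on each such cube. Its kernel is $O(k)1\{w'\in Q_k(w)\}$. Hence $\Pi_k$ is bounded in supremum norm, and Taylor's theorem gives
$$\|\varphi-\Pi_k\varphi\|\lesssim k^{-s/d}\|\varphi\|_{C^s},\qquad s\le\alpha.$$

We use levels $n\le k_1\le k_2\le k_3\le k_4$ with $k_1\asymp n$. The level $k_4$ is so large that $\Pi_{k_4}$ changes each observable density by $O(1/n)$.

#### B.1 A variance bound

A *monomial* is a function $\varphi(t,w)=E\,\mathcal K(t,w;O_1,\dots,O_m)$, where the $O_i$ are independent observations, $m$ is bounded in $n$, and the known kernel satisfies
$$\sup_{t\le h}|\mathcal K|\lesssim\prod_{i=1}^ml_i\,1\{W_i\in Q_{l_i}(w)\}\,I_i.$$
Here $l_i\ge k_1$ are levels. Each $I_i$ is either $1$, in which case we put $c_i=1$, or $1\{\tilde T_i\le h\}$, in which case we put $c_i=h$. Thus $E(I_i|Z_i)\lesssim c_i$.

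A *rate monomial* is defined in the same way, except that $\varphi(t,w)\,dt=E\,\mathcal K(dt,w;\cdot)$ and the bound applies to the total variation on $[0,h]$. For both types define
$$\operatorname{cost}=\prod_i(c_il_i/n),\qquad\operatorname{level}=\max_il_i.$$
Known bounded functions count as monomials of cost 1. The following rules hold.

* Products with at most one rate factor are monomials or rate monomials, and costs multiply. The time integral of a rate monomial is a monomial with the same cost and level.
* If $\varphi$ has level at most $k$, then $\Pi_k\varphi$ has the same cost and level as $\varphi$.
* For such $\varphi$, the function $\Pi_k(\varphi p)$ has level $k$, and its cost is multiplied by $k/n$. For $\Pi_k(\varphi H)$, $\Pi_k(\varphi\nu_S)$ and $\Pi_k(\varphi\nu_G)$ the multiplier is $hk/n$. In the last two cases $\varphi$ must be an ordinary monomial, and the result is a rate monomial.

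To verify the last rule, introduce one more observation $O_0$ and use the kernel $1\{A_0=a\}\Pi_k(w,W_0)\mathcal K(t,W_0;\cdot)$. Multiply it, respectively, by $1$, $1\{\tilde T\le t\}$, $(N_1+N_2)(dt)$ or $N_0(dt)$, evaluated at $O_0$. Both projection rules use the fact that $w'\in Q_k(w)$ implies $Q_{l_i}(w')=Q_{l_i}(w)$ when $l_i\le k$.

**Lemma 2.** *For a monomial $\varphi$, the integral $\int\kappa(w)\varphi(u,w)\,dw$ has an unbiased estimator, given by a finite signed measure applied to $\kappa$, with variance $O(\|\kappa\|_\infty^2\operatorname{cost}/\operatorname{level})$.*

*Proof.* Take $m$ disjoint subsamples with sizes of order $n$. Average $\int\kappa\mathcal K\,dw$ over all tuples with one observation from each.

In the second moment, pairs of disjoint tuples contribute at most the squared mean. A fraction $O(n^{-|I|})$ of pairs share exactly the positions in a nonempty set $I$. For such a pair,
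$$E|\mathcal K(u,w;\cdot)\mathcal K(u,w';\cdot)|\lesssim\prod_{i\in I}c_il_i1\{w'\in Q_{l_i}(w)\}\prod_{i\notin I}c_i^2.$$
After integration, the contribution of $I$ is at most a constant times
$$\frac{\|\kappa\|_\infty^2}{\max_{i\in I}l_i}\prod_{i\in I}\frac{c_il_i}n\prod_{i\notin I}c_i^2.$$
Since $c_i^2\le c_il_i/n$, this has the stated order if $I$ contains a position of maximal level. Otherwise, for one such position $j$, use $c_j^2/\max_{i\in I}l_i\le(c_jl_j/n)/l_j$. ∎

#### B.2 Pilot estimators

Reserve half of the sample and stratify it on $k_0\asymp n^{1/4}$ cubes. Estimate $R$, $\int_0^t\nu_S$ and $\int_0^t\nu_G$ by the corresponding empirical proportions divided by the cube volume. By the Dvoretzky–Kiefer–Wolfowitz inequality, a union bound and Hölder continuity, their uniform errors are $O(n^{-c_0})$ with probability $1-O(n^{-2})$. Here $0<c_0\le\min(\rho_S,\rho_G)$ is a constant.

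Truncate $\hat R$ to $[e^{-2K}/K,K]$. Integrate $1/\hat R$ against the two empirical measures and truncate to $[0,K]$, obtaining estimators $\hat\Lambda_S,\hat\Lambda_G$ of the cumulative hazards. Integration by parts gives them the same accuracy.

We condition on these pilots and apply Lemma 2 to the other half of the sample. All polynomials below are bounded, and their cost bounds hold, whether or not the pilots are accurate. The exceptional event therefore has a negligible effect on the mean squared error, and we assume that they are accurate.

#### B.3 Part 1

Let $h=h_n$, $k_2\asymp n/h$, $k_3\asymp n/h^3$ and $\zeta=h^{2\rho}$. Since $n^{-1/5}\le h\le1$ and $\rho\le1/2$,
$$h+n^{-\rho/2}\lesssim\zeta,\qquad\zeta k_2^{-\rho}\asymp k_3^{-\rho},\qquad h^2k_3^{-\rho}\asymp(nh)^{-1/2}.\tag{9}$$

**Step 1: approximate the hazards.** Let $j\in\{S,G\}$. If $\tilde\lambda=\Pi_k\tilde\lambda$ and $\omega$ is bounded, define the update
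$$\tilde\lambda^+=\tilde\lambda+\Pi_k\{\omega(\nu_j+H\tilde\lambda-p\tilde\lambda)\}.$$
Then
$$\lambda_j-\tilde\lambda^+=(\lambda_j-\Pi_k\lambda_j)+\Pi_k\{(1-\omega R)(\lambda_j-\tilde\lambda)\}.\tag{10}$$
Start at zero and iterate with $k=k_1$ and $\omega=1/\hat R$. Since $\|1-R/\hat R\|\lesssim n^{-c_0}$, a fixed number of iterations gives $\lambda_j^{(1)}$ with
$$\|\lambda_j-\lambda_j^{(1)}\|\lesssim k_1^{-\rho_j}.$$
This function is a sum of rate monomials of level $k_1$. Each contains a factor $\nu_j$, and so has cost $O(h)$.

Next put $\hat p=\hat R(0,\cdot)$. From now on, let
$$\omega=\sum_{i=0}^M(\hat p-\Pi_{k_1}p)^i/\hat p^{\,i+1}$$
for a large fixed $M$. Its monomials have level at most $k_1$ and cost $O(1)$. We have $\|\omega p-1\|\lesssim n^{-\alpha/d}\le n^{-\rho/2}$ and $\|H\|\lesssim h$, so $\|\omega R-1\|\lesssim\zeta$.

Apply one update to $\lambda_j^{(1)}$ with this $\omega$ and $k=k_2$, and call the result $\lambda_j^{(2)}$. By (10), the residual $e_j=\lambda_j-\lambda_j^{(2)}$ satisfies
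$$\|e_j\|\lesssim k_2^{-\rho_j}+\zeta k_1^{-\rho_j}\lesssim k_2^{-\rho_j}.\tag{11}$$
Every monomial of $\lambda_j^{(2)}$ has level at most $k_2$ and cost $O(hk_2/n)=O(1)$.

**Step 2: the first-order term.** Put $\tilde S=\exp(-\int\lambda_S^{(2)})$ and $\tilde G=\exp(-\int\lambda_G^{(2)})$. Identity (3) does not require the working hazards to be nonnegative. Multiplying it by $p\tilde G(u)$ gives
$$pG(u)=\tilde G(u)\Big\{p-\int_0^u\frac{\nu_G+(H-p)\lambda_G^{(2)}}{\tilde S\tilde G}\,dt\Big\}-\mathcal E(u),\tag{12}$$
where
$$\mathcal E(u)=p\tilde G(u)\iint_{0<v<t<u}\frac S{\tilde S}(v)\,\frac G{\tilde G}(t)\,e_S(v)e_G(t)\,dv\,dt.$$

In the first term of (12), replace the exponentials by Taylor polynomials of a large fixed degree around $\hat\Lambda_S,\hat\Lambda_G$. Replace the displayed observable densities by their projections at level $k_4$. The total error is $O(1/n)$.

Each resulting monomial has one factor at level $k_4$, and its other factors have cost $O(1)$. Its ratio of cost to level is therefore $O(1/n)$.

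**Step 3: the second-order term.** Define
$$y_j=\omega\big\{\nu_j+H\lambda_j^{(2)}-p\lambda_j^{(1)}-(\Pi_{k_2}p)(\lambda_j^{(2)}-\lambda_j^{(1)})\big\}.\tag{13}$$
Equivalently,
$$y_j=\omega Re_j+\omega(p-\Pi_{k_2}p)(\lambda_j^{(2)}-\lambda_j^{(1)}).$$
The last term has norm of order at most $k_2^{-\alpha/d}k_1^{-\rho_j}\le k_1^{-\alpha/d}k_2^{-\rho_j}$. Also $e_j-\Pi_{k_3}e_j=\lambda_j-\Pi_{k_3}\lambda_j$, and $\zeta\le h^{2\rho_j}$. Therefore
$$\|y_j-e_j\|\lesssim\zeta k_2^{-\rho_j},\qquad\|y_j-\Pi_{k_3}y_j\|\lesssim k_3^{-\rho_j}.\tag{14}$$

The factor multiplying $e_Se_G$ in $\mathcal E$ equals $\Pi_{k_1}p+O(\zeta)$. Write $\bar y_j=\Pi_{k_3}y_j$. By (9), (11) and (14),
$$\mathcal E(u)=(\Pi_{k_1}p)\iint_{0<v<t<u}\{y_S(v)\bar y_G(t)+\bar y_S(v)y_G(t)-\bar y_S(v)\bar y_G(t)\}\,dv\,dt+O(h^2k_3^{-\rho}).\tag{15}$$
Here we used that the expression in braces is $y_Sy_G-(y_S-\bar y_S)(y_G-\bar y_G)$.

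In the unprojected factors $y_j$, replace $\nu_j,H,p$ in the first three terms of (13) by their projections at level $k_4$. This adds an error $O(1/n)$.

The first three terms of (13) now give monomials of level $l$ and cost $O(hl/n)$, with $l=k_4$ in $y_j$ and $l=k_3$ in $\bar y_j$. Call these type I. The fourth term gives monomials of level $k_2$ and cost $O(1/h)$, called type II. Each product in (15) has at most one factor of level $k_4$, so its ratio of cost to level is bounded as follows.

| Product | Order of cost/level |
|---|---|
| I × I | $(h/n)(hk_3/n)\asymp1/(nh)$ |
| I × II | $(h/n)h^{-1}=1/n$ |
| II × II | $h^{-2}/k_2\asymp1/(nh)$ |

Apply Lemma 2 to the boundedly many monomials from Steps 2 and 3, and add the estimators. The variance is $O\{1/(nh)\}$. By (9), the squared bias has the same order. This proves part 1.

#### B.4 Part 2

Now $h=1$ and $\rho_S=\rho_G=\rho/2$. Take $k_3\asymp n^{2/(1+2\rho)}$ and $k_2\asymp(k_1k_3)^{1/2}$. In
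$$pG(u)=p\exp\Big(-\int_0^u\frac{\nu_G}{p-H}\,dt\Big),$$
expand the reciprocal around $\hat R$ and the exponential around $\hat\Lambda_G$. Up to an error $O(1/n)$, this gives a fixed number of bounded multilinear expressions in the observable densities at $w$.

Write each such density as $\mu=\mu_1+\dots+\mu_4+O(1/n)$, where $\mu_1=\Pi_{k_1}\mu$ and $\mu_i=(\Pi_{k_i}-\Pi_{k_{i-1}})\mu$ for $i\ge2$. Then $\|\mu_1\|\lesssim1$ and $\|\mu_i\|\lesssim k_{i-1}^{-\rho/2}$.

Expand by multilinearity. Order the indices in each term as $i_1\ge i_2\ge\cdots$, padding with ones. Discard the following terms:

* those with $i_2=4$, which are $O(k_3^{-\rho})$;
* those with $i_2\ge3$ and $i_3\ge2$, which are $O(k_2^{-\rho}k_1^{-\rho/2})$;
* those with $i_4\ge2$, which are $O(k_1^{-2\rho})$.

Since $k_3\lesssim k_1^2$, all three bounds are $O(k_3^{-\rho})=O(e_n)$.

Each remaining term has either $i_2\le3$ and $i_3=1$, or $i_2=i_3=2$ and $i_4=1$. Its monomials have a ratio of cost to level of order at most $k_3/n^2$ or $k_2^2/n^3$. Both are $O(e_n^2)$, and Lemma 2 completes the proof. ∎

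### C Lower bounds

#### C.1 A perturbation that conceals a change of $\theta$

Fix an interior law $P^\circ$ and keep its law of $Z$. Take $h\in(0,1]$ and small amplitudes $a_S,a_G>0$, and put $\delta=a_Sa_Gh^2$. We consider two changes $\theta^\delta$ of $\theta^\circ$. In both, let $\bar q=f_1^\circ/f_1^\delta$.

* **Case $\beta$.** Add $\delta$ to $\beta_A$, and put $q=1+\min(t/h,1)^2(\bar q-1)$.
* **Case $\Psi$.** Take $h=1$ and $\gamma^\delta=\gamma^\circ(1+\delta t^2)$, and put $q=\bar q$. If $P^\circ$ is nondegenerate, $\Psi$ changes by an amount of order $\delta$.

Dots denote time derivatives. The factor $\gamma^\circ(t)$ cancels from $\bar q$, so $\bar q$ is Lipschitz in $t$. In Case $\beta$, both $\bar q-1$ and its time derivative are $O(\delta)$. In Case $\Psi$, $\bar q(0)=1$ and the time derivative is $O(\delta t)$.

In both cases, therefore, $q(0)=1$, and $\dot q$ is $O(\delta t/h^2)$ on $[0,h]$ and $O(\delta)$ afterwards. Define
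$$v(t)=a_S\min(t,h),\qquad J(t|z)=\int_0^t\frac{\dot q(u|z)}{v(u)}\,du.$$
Then $\dot J$ is $O(a_G)$ on $[0,h]$ and $O(a_Gh)$ afterwards, and $J=O(a_Gh)$. The same bounds hold for the derivatives of $\dot q,\dot J,J$ in $w$ of any fixed order.

For $|\xi|\le2^{d/2}$, the *alternative* conditional law has parameter $\theta^\delta$ and
$$S_\xi=S^\circ\frac{1+\xi v}{q-vJ},\qquad G_\xi=G^\circ(q-\xi J).\tag{16}$$
Using $\dot q=v\dot J$, we find
$$\lambda_{S,\xi}-\lambda_S^\circ=-\dot v\Big(\frac\xi{1+\xi v}+\frac J{q-vJ}\Big),\qquad\lambda_{G,\xi}-\lambda_G^\circ=\frac{(\xi-v)\dot J}{q-\xi J}.\tag{17}$$
These differences are $O(a_S)$ and $O(a_G)$.

As in Robins et al. (2009), the *null* law retains the larger perturbation. It has parameter $\theta^\circ$, and its survival functions are
$$(S^\circ,\ G^\circ(1-\xi J))\ \text{ if }a_G\ge a_S,\qquad(S^\circ(1+\xi v),\ G^\circ)\ \text{ otherwise.}$$
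For small amplitudes, the censoring and competing hazards of both laws stay positive, and the bounds in (M1) and (M3) hold.

Let $L_\xi$ and $\ell_\xi$ be the likelihood ratios of the alternative and the null to $P^\circ(\cdot|z)$. In this appendix, $\|\cdot\|$ is the $L^2$ norm under $P^\circ(\cdot|z)$ or under a product of such laws.

Write $a_-$ and $a_+$ for the smaller and the larger amplitude. By (17), the three observed hazards $\lambda_G$, $f_1/S$ and $\lambda_S-f_1/S$ differ between null and alternative by $O(a_-)$ on $[0,h]$ and by $O(a_-h)$ afterwards. Hence $L_\xi-\ell_\xi$ is $O(a_-)$ on $\{\tilde T\le h\}$, an event of probability $O(h)$, and $O(a_-h)$ elsewhere. The comparison with $P^\circ$ is the same with $a_+$. Thus both ratios lie in $[1/2,2]$, and
$$\|L_\xi-\ell_\xi\|\lesssim\sqrt h\,a_-,\qquad\|L_\xi-1\|+\|\ell_\xi-1\|\lesssim\sqrt h\,a_+.\tag{18}$$

Now let $\xi$ be random with mean 0 and variance 1. By (16) and $\dot q=v\dot J$,
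$$E_\xi(S_\xi G_\xi)=S^\circ G^\circ,\qquad E_\xi(S_\xi\dot G_\xi)=S^\circ\dot G^\circ,\qquad E_\xi(f_1^\delta G_\xi)=f_1^\circ G^\circ\,q/\bar q.$$
The observed subdensities for $\tilde\Delta=0,1,2$ are
$$-S\dot G,\qquad f_1G,\qquad-\partial_t(SG)+S\dot G-f_1G,$$
and the remaining mass is $S(1)G(1)$. They are linear in the three products just averaged.

In Case $\beta$, $q/\bar q$ is $1+O(\delta)$ on $[0,h]$ and exactly 1 afterwards. In Case $\Psi$, it is identically 1. The null density is affine in $\xi$. Consequently,
$$E_\xi\ell_\xi=1,\qquad\|E_\xi L_\xi-1\|\lesssim\eta:=\begin{cases}\sqrt h\,\delta&\text{in Case }\beta,\\0&\text{in Case }\Psi.\end{cases}\tag{19}$$

#### C.2 The two mixtures

We use overlapping bumps and a random graph argument, following Shen et al. (2020). Choose a smooth function $\psi$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(x-j)^2=1$. For an integer $l$, put $k=l^d$ and
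$$\xi(w)=\sum_{j\in\{0,\dots,l\}^d}\sigma_j\prod_{i=1}^d\psi(lw_i-j_i),$$
where the $\sigma_j$ are independent uniform signs. At every $w$, this variable has mean 0, variance 1 and absolute value at most $2^{d/2}$.

Insert $\xi(w)$ into the null and alternative laws. Its derivatives of order $i$ are $O(l^i)$. By (17), the two hazard perturbations have Hölder norms
$$O(a_Sk^{\alpha_S/d})\qquad\text{and}\qquad O(a_Gk^{\alpha_G/d}).\tag{20}$$
The same holds for the null. Let $\mathbb Q_0,\mathbb Q_1$ be the null and alternative laws of the sample, averaged over the signs.

**Lemma 3.** *If $k/n$ exceeds a sufficiently large constant, then*
$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)^2\lesssim n\eta^2+n^2h^2a_S^2a_G^2/k.$$

*Proof.* Condition on $Z_1,\dots,Z_n$. Join two subjects if their covariates are within $2/l$ in maximum norm. Distinct connected components depend on disjoint sets of signs, so both mixtures factor over components.

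For a component with $m$ subjects, write $L_i,\ell_i$ for their likelihood ratios. Then
$$\prod_iL_i-\prod_i\ell_i=\sum_i(L_i-\ell_i)+\sum_i(L_i-\ell_i)\Big(\prod_{j<i}L_j\prod_{j>i}\ell_j-1\Big).$$
After averaging over the signs, the first sum has norm $O(m\eta)$ by (19). The second sum vanishes if $m=1$. Otherwise its two factors depend on different subjects, and (18) bounds its norm by $O(m^22^mh\,a_Sa_G)$.

The null mixture has likelihood ratio at least $2^{-m}$. For some constant $B$, the squared Hellinger distance on the component is therefore at most
$$B^m\big(\eta^2+1\{m\ge2\}h^2a_S^2a_G^2\big).$$

Every component contains a spanning tree. By (M2) and Cayley's formula, the expected number of components of size $m$ is at most
$$\binom nm m^{m-2}(B'/k)^{m-1}\le n(B''n/k)^{m-1}$$
for constants $B',B''$. Squared Hellinger distance is subadditive over products and bounds squared total variation. Summing the resulting geometric series proves the lemma. ∎

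If $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$, the two error probabilities of every test sum to at least $3/4$. The maximal risk of every estimator is then at least a constant times the distance between the two parameter values.

#### C.3 Choice of the parameters

Below, $c>0$ is a small constant.

**The parametric bound.** Add $cn^{-1/2}$ to $\beta_A$, keeping $S^\circ$ and $G^\circ$. The likelihood ratio of one observation is $1+O(cn^{-1/2})$, so the two samples are within $1/4$ in total variation. Both $\beta$ and $\Psi$ change by order $n^{-1/2}$. This proves all the lower bounds of order $n^{-1/2}$.

**Theorem 1 for $\rho<1/2$.** Take $a_S=ck^{-\alpha_S/d}$ and $a_G=ck^{-\alpha_G/d}$. By (20), all the laws belong to $\mathcal H$.

In Case $\beta$, take $h=h_n$ and $k\asymp n/h^3$. By (9), $\delta\asymp c^2(nh)^{-1/2}=c^2r_n$. Both terms in Lemma 3 are of order $nh\delta^2\asymp c^4$.

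In Case $\Psi$, take $k\asymp n^{2/(1+2\rho)}$. Then $\delta\asymp c^2n^{-2\rho/(1+2\rho)}$, and the bound in Lemma 3 is $n^2\delta^2/k\asymp c^4$.

In both cases $k/n\to\infty$, and the lower bounds follow.

**Theorem 2, part 1.** By the parametric bound, we may assume $y:=n\varepsilon^2\ge1$. Take $a_S=c\varepsilon_S$ and $a_G=c\varepsilon_G$. By (17), the laws belong to $\mathcal W$ for every $k$, so the second term in Lemma 3 can be made arbitrarily small.

Case $\Psi$ gives $\delta=c^2\varepsilon$ and $\eta=0$. Case $\beta$ with $h=y^{-1/5}$ gives $\delta=c^2\varepsilon^{1/5}n^{-2/5}$ and $n\eta^2=c^4$.

**Theorem 2, part 3.** We use the constrained risk argument of Brown and Low (1996). Part 1 covers bounded $y$, so let $y$ be large. In Case $\beta$, take $h=(\log y/y)^{1/5}$ and the same amplitudes. Then
$$\delta=c^2\varepsilon^{1/5}(\log y/n)^{2/5},\qquad n\eta^2=c^4\log y,\qquad\sqrt n\,\delta\ge c^2y^{1/10}.$$

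Let $\bar P$ be the law with likelihood ratio $E_\xi L_\xi$. As $k\to\infty$, all subjects are isolated with probability tending to one, so $\mathbb Q_1\to\bar P^n$ in total variation. By (19),
$$1+\chi^2(\bar P^n,P^{\circ n})\le e^{O(n\eta^2)}\le y^{1/20}.$$

The event $\mathcal A=\{|\hat\beta-\beta^\circ|\ge\delta/2\}$ has probability at most $2Mc^{-2}y^{-1/10}$ under $P^{\circ n}$, by Markov's inequality. The Cauchy–Schwarz inequality gives
$$\bar P^n(\mathcal A)^2\le2Mc^{-2}y^{-1/20}\le1/4$$
once $y$ exceeds a constant depending on $M$. For large $k$, the estimation error under $\mathbb Q_1$ is thus at least $\delta/2$ with probability at least $1/3$. ∎

### D Proofs of the corollaries

**Corollary 1, part 1.** Under (M3), $|\Psi|\asymp|\beta_A|$. Reject when $|\hat\beta_{h_n,A}|>\sqrt M\,r_n$, and apply Markov's inequality. For the converse, use Case $\beta$, or the parametric pair if $\rho=1/2$, with $\beta_A^\circ=0$.

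**Corollary 1, part 2.** Fix $p=1/2$. Regard $(\beta,\gamma,\lambda_S,\lambda_G)$ as a point of a Banach space, using the supremum norm for $\gamma$ and the norms that define $\mathcal H$ for the hazards. The interior laws form a nonempty open set $\mathcal O$. On it, the observed law is continuous in total variation. Hence the sets
$$\mathcal O_m=\{P\in\mathcal O:\ P(|\hat\beta_n-\beta|>t_n)\le1/4\text{ for all }n\ge m\}$$
are closed in $\mathcal O$.

Suppose that $\mathcal O_m$ contains a ball. Start the lower-bound construction for $\beta$ at its center. By (20), a small enough $c$ keeps all null and alternative laws in the ball. Their coefficients differ by more than $2t_n$ for large $n$. The estimator would then force the total variation distance to be at least $1/2$, whereas Appendix C makes it at most $1/4$.

So every $\mathcal O_m$ is nowhere dense. By Baire's theorem, some law lies outside their union. ∎

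**Corollary 2.** If $G$ and $\pi$ are specified, inverse probability weighting gives an unbiased average of bounded variables. If $F_1$ and one of $G,S$ are specified, Theorem 2 applies with $\varepsilon=0$.

Every other set of components is contained in $\{\pi,F_1\}$, $\{\pi,S\}$ or $\{G,S\}$. For $\{\pi,F_1\}$, use the lower bound of Theorem 2 with $\varepsilon_S=\varepsilon_G=K$, whose construction keeps $\pi$ fixed.

For the other two sets we follow Robins and Ritov (1997). Use $\xi(w)$ from C.2 and a small constant $c$. Keep $S^\circ$, the law of $W$ and the conditional law in arm 0.

* For $\{\pi,S\}$, put $G=G^\circ(1+c\xi t)$ and $f_1=f_1^\circ(1+c\xi)/(1+c^2t)$ in arm 1.
* For $\{G,S\}$, put $\pi=\pi^\circ(1+c\xi)$, and put $f_1=f_1^\circ(1+c\xi)/(1+c^2)$ in arm 1.

In both cases the products $\pi SG$, $\pi S\dot G$ and $\pi f_1G$ in arm 1, and the probability $1-\pi$ of arm 0, average to their values under $P^\circ$. The law of one observation given $W$ therefore averages to that under $P^\circ$. As $k\to\infty$, the mixed law of the sample tends to $P^{\circ n}$ in total variation.

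Meanwhile, $\Psi-\Psi^\circ$ is a fixed negative constant plus a linear function of the signs with variance $O(1/k)$. No estimator can be uniformly consistent over these laws and $P^\circ$. ∎
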